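# A Direct Proof of False Discovery Rate Control for Spatial-Sign Mutual Fund Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Feng, Zhao and Wang (2024) state that two spatial-sign procedures for selecting funds with positive alpha, SS-BH and FSS-BH, asymptotically control the false discovery rate. We give one self-contained argument for both. It writes each statistic exactly as a weighted average, controls the weights for every solution of the estimating equations, and passes to an exactly Gaussian vector by a scalar quantile coupling. Several of the original hypotheses are not needed. One must be added: a moment of order $5/2$ for the radial variable, or of any order above $2$ if the number of funds grows polynomially. We show that both original statements are false without a condition of this kind, and that $5/2$ is sharp.

## 1 Introduction

Among thousands of mutual funds, many will show a large estimated alpha by luck. Fund selection is therefore treated as a multiple testing problem (Barras et al., 2010; Giglio et al., 2021), in which the procedure of Benjamini and Hochberg (1995), or BH, is used to control the false discovery rate (FDR).

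To allow for heavy tails, Wang et al. (2024), hereafter WFZW, applied BH to the scaled spatial median of Feng et al. (2016). Their Theorem 1 concerns observable factors (SS-BH). Its proof takes a Bahadur representation from Zhao et al. (2024), which builds on Liu et al. (2024), and adapts a tail approximation for dependent statistics from Liu and Shao (2014). Their Theorem 2 allows latent factors (FSS-BH) and needs four further lemmas based on He et al. (2022). Feng (2026, Theorem 4.10) also presents the result for SS-BH. Zhao et al. (2026) derive FDR control from a uniform Gaussian representation for a different estimator, with separately estimated scales, elliptical errors and $\log^{11}(NT)=o(T)$.

We prove both theorems without using any of these results. The argument rests on three observations.

1. The statistic is exactly a weighted time average, with the weights of Weiszfeld (1937). All $N$ funds share these $T$ weights, so the estimating equations need no Taylor expansion.
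2. If the smallest fitted scale is normalized to one, a single Cauchy–Schwarz inequality shows that the scales are correct on average. By the contraction principle, this crude information is enough.
3. The leading term is a linear image of $N$ conditionally independent sums. Coupling each sum with a normal variable through its quantiles (Komlós et al., 1975; Mason and Zhou, 2012) gives an exactly Gaussian vector. Uncorrelated coordinates are then independent, and the counting argument of Liu and Shao (2014) takes a few lines.

The original statements need a correction. Their proofs use a root-$T$ rate for the sample mean of the squared radii, which ordinarily requires a fourth moment, but their hypotheses provide only a second. We assume the weaker Condition (M) below, and prove that it cannot be omitted.

Section 2 states the theorem for SS-BH and Section 3 the theorem for FSS-BH. Section 4 treats existence of the estimator and the need for (M). Section 5 concludes, and the Appendix contains the proofs.

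**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, $U(x)=x/\|x\|$ with $U(0)=0$, and $\bar\Phi=1-\Phi$. For $\pi\in[0,1]^N$ and $x,y\in\mathbb R^N$, put
$$(x,y)_\pi=N^{-1}\sum_i\pi_ix_iy_i,\qquad |x|_\pi=(x,x)_\pi^{1/2},\qquad \bar\pi=N^{-1}\sum_i\pi_i,$$
and omit the subscript when every $\pi_i=1$. For a time series $a$, put $\langle a\rangle=T^{-1}\sum_ta_t$ and $\|a\|_k=\langle\|a\|^k\rangle^{1/k}$. Operations on series are termwise, and $x_{\cdot i}$ is the $i$th coordinate of a vector series $x$. Constants $c,C>0$ may change from line to line. We write $a\lesssim b$ for $a\le O_p(1)b$. All $O_p$ and $o_p$ terms are uniform over funds, dates and solutions of the estimating equations.

## 2 Robust Selection with Observable Factors

The returns of $N$ funds follow
$$Y_{it}=\alpha_i+\beta_i^\top f_t+\varepsilon_{it},\qquad t=1,\dots,T,$$
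where the error vectors $\varepsilon_t$ are i.i.d. with mean zero. We test $H_{0i}:\alpha_i\le0$ against $\alpha_i>0$. As in the proof of WFZW, $N_0$ is the number of true nulls. The false discovery proportion (FDP) is the fraction of rejections that are true nulls, with $0/0=0$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

Let $P$ project $\mathbb R^T$ onto the span of the $p$ factor series. Put $M=I-P$, $h=P\mathbf 1$, $\vartheta=M\mathbf 1$, $\tilde f_t=(1,f_t^\top)^\top$ and $Z_t=(MY)_t$. Let $\hat\theta$ and $\hat D=\mathrm{diag}(\hat d_i^2)$ be any solution of
$$\langle\hat U\rangle=0,\qquad \langle\hat U_{\cdot i}^2\rangle=1/N\quad(i\le N),\qquad\text{where }\hat U_t=U\{\hat D^{-1/2}(Z_t-\hat\theta)\}.\tag{1}$$
With $\pi_i=\hat d_i^{-2}$, $\hat r_t=|Z_t-\hat\theta|_\pi$ and $w_t=1/\hat r_t$, the statistic of WFZW is
$$T_i^s=\frac{\sqrt T\langle w\rangle\hat\theta_i}{\hat\sigma\hat d_i},\qquad \hat\sigma^2=1-2\langle h\rangle\langle w\rangle\langle\hat r\rangle+\langle h\rangle\langle w\rangle^2\langle\hat r^2\rangle.\tag{2}$$
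Fix $\gamma\in(0,1)$ and put $x_k=\bar\Phi^{-1}(\gamma k/N)$. Let $\hat k$ be the largest $k$ for which at least $k$ statistics reach $x_k$. SS-BH rejects $H_{0i}$ when $T_i^s\ge x_{\hat k}$. Nothing is rejected if (1) has no solution, an event whose probability tends to zero by Proposition 1.

We use the following conditions. Conditions (C1)–(C4) are parts of the conditions with the same labels in WFZW.

- **(C1)** The factor process has fixed dimension and is bounded, strictly stationary and independent of the errors. The matrix $\langle\tilde f\tilde f^\top\rangle$ is positive definite, and $\langle\vartheta\rangle\to\omega>0$ in probability.
- **(C2)** $\varepsilon_t=v_tLV_t$, where $v_t\ge0$ is independent of $U(V_t)$. Write $D=\mathrm{diag}(d_i^2)$ for the diagonal of $LL^\top$, and $r_t=|D^{-1/2}\varepsilon_t|$.
- **(C3)** The $N$ coordinates of $V_t$ are i.i.d. and symmetric, with variance one and uniformly bounded sub-exponential norm. Also $\mathbb Er_t^{-4}\le C$.
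- **(C4)** The matrix $R=D^{-1/2}LL^\top D^{-1/2}$ satisfies $\max_i\sum_j|R_{ij}|\le CN^{1-\delta}$ for some $\delta\in(0,1/2]$, and $|R_{ij}|\le\varrho<1$ for $i\ne j$. Each row has $O(N^\eta)$ nonzero entries, where $0<\eta<(1-\varrho)/(1+\varrho)$. Moreover, $\min_id_i\ge c$, $\log N=o(T^{1/5})$ and $\log T=o(N^{(1/3)\wedge\delta})$.
- **(M)** For some $q\in(2,5/2]$, $\mathbb Ev_t^q\le C$ and $\log N=o(T^{1-2/q})$.

For $q=5/2$, the growth restriction in (M) is already part of (C4). Define
$$\zeta=\mathbb Er_t^{-1},\qquad \eta_\omega=\omega+(1-\omega)\mathbb E(1-\zeta r_t)^2,\qquad \mu_i=\frac{\sqrt T\,\zeta\omega\alpha_i}{\eta_\omega^{1/2}d_i}.$$
The set of strong signals in WFZW is then $\mathcal H=\{i:\mu_i\ge2\sqrt{\log N}\}$.

**Theorem 1.** *Assume (C1)–(C4), (M), $\|\alpha\|^2=O(NT^{-1}\log N)$ and $|\mathcal H|\to\infty$. Then, as $T\to\infty$, SS-BH satisfies*
$$\mathrm{FDP}\le\gamma N_0/N+o_p(1),\qquad \mathrm{FDR}\le\gamma N_0/N+o(1).$$

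WFZW also assume that there are at most $N^\varpi$ false nulls, that $|\mathcal H|\ge\log\log N$, and a further condition on the correlations. None of these is needed.

## 3 Factor-Adjusted Selection

Now let $\varepsilon_t=\Gamma W_t+\boldsymbol\eta_t$, with a fixed number $m\ge1$ of latent factors. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the spatial Kendall matrix
$$K_Z=\binom T2^{-1}\sum_{s<t}U(Z_s-Z_t)U(Z_s-Z_t)^\top.$$
For a fixed $K_{\max}\ge m$, let $\hat m$ maximize $\hat\lambda_k/\hat\lambda_{k+1}$ over $k\le K_{\max}$ (Yu et al., 2019). Let the columns of $\hat\Gamma/\sqrt N$ be the leading $\hat m$ orthonormal eigenvectors. FSS-BH applies (1), (2) and BH to
$$\breve Z_t=(I-\hat\Gamma\hat\Gamma^\top/N)Z_t.$$

In this section $D$, $R$, $r_t$ and $\mathcal H$ are defined from $\boldsymbol\eta_t$. We again keep the labels of WFZW.

- **(C5)** $(W_t,\boldsymbol\eta_t)=\nu_t(G_t,\Sigma_\eta^{1/2}V'_t)/\|g_t\|$, where $g_t=(G_t,V'_t)\sim N(0,I_{m+N})$ is independent of $\nu_t\ge0$.
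- **(C6)** The eigenvalues of $\Gamma^\top\Gamma/N$ and of $\Sigma_\eta$ lie in $[c,C]$.
- **(C8)** $\mathbb Er_t^{-4}\le C$.
- **(C9)** $T\log N=o(N)$, $\|\alpha\|^2=o\{N/(T\log N)\}$, and the rows of $\Gamma$ are bounded.

Condition (C9) is not listed in Theorem 2 of WFZW, but all four lemmas in its proof assume it.

**Theorem 2.** *Assume (C1), (C4)–(C6), (C8), (C9), $|\mathcal H|\to\infty$, and (M) with $v_t=\nu_t/\sqrt{N+m}$. Then the conclusions of Theorem 1 hold for FSS-BH.*

## 4 Existence and the Moment Condition

The proofs of the theorems do not use this section. Liu et al. (2024) note that solvability of (1) had not been proved, and the first proposition supplies it.

**Proposition 1.** *Under the conditions of either theorem, (1) has a solution with probability tending to one.*

**Proposition 2.** *Let $2<a<5/2$ and $\gamma<1/2$. There are models with multivariate $t_a$ errors and $\log N\asymp T^{1-2/a}$ that satisfy every hypothesis of Theorem 1 of WFZW and have $\liminf\mathrm{FDR}>\gamma$. The same holds for their Theorem 2, even with (C9).*

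Thus no moment order below $5/2$ covers the range of $N$ in (C4). For $q<5/2$, the exponent $1-2/q$ in (M) cannot be increased.

## 5 Conclusion

FDR control for SS-BH and FSS-BH follows from one estimate on the spatial-median weights and one scalar coupling. The argument covers every solution of the estimating equations and identifies the moment order that the procedures require. It does not address convergence of the iteration used to compute a solution.

## 6 Appendix

Besides textbook facts, we use four general inequalities.

- **(I1)** Let $y_t$ be independent and centred, with $\|y_t\|_{L^n}\le Cn^k$ for all $n\ge1$ and a fixed $k\ge1$. Then, for real $a_t$,
$$\Big\|\sum_ta_ty_t\Big\|_{L^n}\le C'\Big\{\Big(n\sum_ta_t^2\Big)^{1/2}+n^k\max_t|a_t|\Big\}.$$
This is the moment form of Kuchibhotla and Chakrabortty (2022, Theorem 3.1). With $n=\log N$, a maximum over $N^2$ such sums costs only a factor $e^2$.
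- **(I2)** For independent centred $y_t\in\mathbb R^N$ and $N\ge3$, $\mathbb E\|\sum_ty_t\|_\infty^2\le C\log N\sum_t\mathbb E\|y_t\|_\infty^2$ (Nemirovski's inequality; Dümbgen et al., 2010).
- **(I3)** Let $s_t$ be independent random signs, $S\subset\mathbb R^T$ bounded, and $\phi_t$ $1$-Lipschitz with $\phi_t(0)=0$. For $n\ge1$, the $L^n$ norm of $\sup_{y\in S}|\sum_ts_t\phi_t(y_t)|$ is at most twice that of $\sup_{y\in S}|\sum_ts_ty_t|$ (Ledoux and Talagrand, 1991, Theorem 4.12).
- **(I4)** A convex $1$-Lipschitz function $F$ of independent random signs satisfies $\mathbb P(|F-\mathbb EF|>x)\le Ce^{-cx^2}$ (Talagrand, 1988).

### 6.1 Proof of Theorem 1

The statistics do not change when a fund is rescaled or $\hat D$ is multiplied by a constant. We therefore take $D=I$ and $\min_i\hat d_i=1$, so that $\pi\in[0,1]^N$. Put
$$\ell=\log N,\qquad\tau=\sqrt{\ell/T},\qquad\kappa=T^{-1/4}+N^{-\delta/5}.$$
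Then $|\alpha|=O(\tau)$, $\tau=o(T^{-1/4})$ and $\ell\kappa\to0$. In particular, $\sqrt T\tau\kappa=o(\ell^{-1/2})$.

Summing the scale equations in (1) over $i$ shows that every $\hat r_t$ is positive. Hence (1) and (2) give the exact identities
$$\hat\theta=\frac{\langle wZ\rangle}{\langle w\rangle},\qquad \hat d_i=\|w(Z_{\cdot i}-\hat\theta_i)\|_2,\qquad \hat\sigma\hat d_iT_i^s=\sqrt T\langle wZ_{\cdot i}\rangle.\tag{3}$$

By the ergodic theorem, $\langle\tilde f\tilde f^\top\rangle$ converges almost surely. A null vector of the limit would be orthogonal to every $\tilde f_t$, so the limit is nonsingular. Thus, for every series $a$,
$$(Pa)_t=f_t^\top z\quad\text{with}\quad\|z\|\lesssim\|\langle fa\rangle\|\lesssim\|a\|_1.\tag{4}$$

Condition (C2) allows $v_t$ to depend on $\|V_t\|$. To remove this dependence, use fresh randomness to draw $V'_t$ from the conditional law of $V_t$ given $U(V_t)$. Then $V'_t$ has the law of $V_t$ and is independent of $v_t$, and
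$$\varepsilon_t=u_tX_t,\qquad X_t=LV'_t,\qquad u_t=v_t\|V_t\|/\|V'_t\|.$$
By (M),
$$\lambda:=T^{-1}\Big\{\sum_t(1+v_t)^4\Big\}^{1/2}\le T^{-1}\Big\{\sum_t(1+v_t)^q\Big\}^{2/q}\lesssim T^{2/q-1}=o(1/\ell).\tag{5}$$

Put $Q_t=(X_{ti}^2-1)_{i\le N}$ and $H_t=1+1/v_t+\|G_t\|$, where $G_t=0$ if there are no latent factors. Let $\Pi(\epsilon)=\{\pi\in[0,1]^N:\bar\pi\ge1-\epsilon\}$. For a series $x$ in $\mathbb R^N$, let $\mathrm{op}(x)=\|(x_{ti})\|/\sqrt{NT}$. For every vector $y$ and scalar series $a$,
$$\|(x,y)\|_2\le\mathrm{op}(x)|y|,\qquad|\langle ax\rangle|\le\mathrm{op}(x)\|a\|_2.$$

The first lemma concerns only the errors.

**Lemma 1.** *There is a constant $c_*\in(0,1/2)$ such that the following hold.*

*(a) $|u_t/v_t-1|\lesssim\kappa$, $\ \mathbb E\|(u_t-v_t)X_t\|_\infty^2\le C\kappa^2$, and $\|H\|_4+\|uH\|_2+\|r\|_2\lesssim1$. In particular, $\tau H_t=o_p(1)$.*

*(b) $\|\mathrm{Cov}(Q_t)\|\le CN^{1-\delta}$ and $\mathrm{op}(X)+\mathrm{op}(HX)+\mathrm{op}(Q)\lesssim\kappa$.*

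*(c) $\|X_{\cdot i}\|_4\lesssim1$, and*
$$|\langle Q_{\cdot i}\rangle|+\|\langle\tilde fX_{\cdot i}/u\rangle\|\lesssim\kappa,\qquad|\langle X_{\cdot i}\rangle|+\|\langle fvX_{\cdot i}\rangle\|\lesssim\tau,\qquad\|\langle f(u-v)X_{\cdot i}\rangle\|\lesssim\tau\kappa.$$

*(d) With probability tending to one, $|X_t|_\pi\ge c_*$ for all $t$ and all $\pi\in\Pi(c_*)$.*

*(e) For nonrandom $\epsilon\in[\kappa,c_*]$, $\ \sup_{\pi\in\Pi(\epsilon)}\|\langle X/|X|_\pi\rangle-\langle X\rangle\|_\infty\lesssim\tau\epsilon$.*

The second lemma controls the weights. Put $A_i=1+|\alpha_i|\max_{s,t}|\vartheta_s-\vartheta_t|$, and note that $|A|\lesssim1$.

**Lemma 2.** *Suppose that $Z_t=\vartheta_t\alpha+u_tX_t+E_t$, where $E_1,\dots,E_T$ span a space of bounded dimension and $|E_{ti}|\lesssim\tau A_iu_tH_t$. Put $b_t=u_tw_t$. Every solution of (1) with $\min_i\hat d_i=1$ satisfies*
$$1-\bar\pi\lesssim\kappa,\qquad|Z_t-\hat\theta-u_tX_t|_\pi\lesssim\tau u_tH_t,\qquad\hat d_i-1\lesssim\kappa+|\alpha_i|,$$
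$$b_t\lesssim1,\qquad\|b^j-1\|_2\lesssim\kappa\ \ (j=\pm1,\pm2),\qquad\|\langle(b-1)X\rangle\|_\infty\lesssim\tau\kappa.$$

**Lemma 3.** *Let $\sum_ta_t^2=1$ and $\lambda_a=(\sum_ta_t^4)^{1/2}\le c/\ell$, where the $a_t$ are nonrandom and $c$ is small enough. On an enlarged probability space there is $\xi\sim N(0,R)$ such that $\|\sum_ta_tX_t-\xi\|_\infty\le C\lambda_a\sqrt\ell$ with probability at least $1-C/N$.*

**Step 1. Replacing the weights.** By (4) and Lemma 1(c), the series $E=-P\varepsilon$ has the form $E_{ti}=f_t^\top z_i$ with $\|z_i\|\lesssim\tau$. Since $1\lesssim u_tH_t$, Lemma 2 applies.

Lemma 1(b,d) gives $\|1/|X|-1\|_2\lesssim\kappa$. Hence $\|w-1/r\|_1=\|(b-1/|X|)/u\|_1\lesssim\kappa$, and Chebyshev's inequality yields
$$\|\langle\tilde f(w-\zeta)\rangle\|\lesssim\kappa.$$
Here $\zeta\asymp1$, because $\mathbb Er_t^{-4}$ and $\mathbb Er_t^2$ are bounded. Both $\vartheta_t$ and $E_{ti}$ are linear in $\tilde f_t$, so
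$$\langle w\vartheta\rangle=\zeta\omega+o_p(1),\qquad\langle wE_{\cdot i}\rangle=-\zeta\langle huX_{\cdot i}\rangle+O_p(\tau\kappa).$$
By Lemma 1(c) we may replace $u$ by $v$ in the last expression. Lemma 2 gives $\langle wuX_{\cdot i}\rangle=\langle X_{\cdot i}\rangle+O_p(\tau\kappa)$. Substituting in (3),
$$\hat\sigma\hat d_iT_i^s=\sqrt T\langle(1-\zeta hv)X_{\cdot i}\rangle+\{1+o_p(1)\}\eta_\omega^{1/2}\mu_i+o_p(\ell^{-1/2}).\tag{6}$$

For $\hat\sigma$, Lemma 2 gives $\langle\hat r\rangle=\langle u/b\rangle=\langle v\rangle+O_p(\kappa)$ and $\|\hat r-v|X|_\pi\|_2\lesssim\kappa$. With $y=\langle v^2Q\rangle$, the latter implies
$$\langle\hat r^2\rangle=\langle v^2\rangle+(y,\pi)+O_p(\kappa).$$
Second moments given $v$ show that $|y|\lesssim\lambda$ and $|(y,\mathbf 1)|\lesssim\lambda N^{-\delta/2}$. Since $|\mathbf 1-\pi|^2\le1-\bar\pi$, we get $(y,\pi)=o_p(\lambda)$. Therefore
$$\hat\sigma^2=\sigma_0^2+o_p(1/\ell),\qquad\sigma_0^2:=\langle\vartheta\rangle+\langle h\rangle\langle(1-\zeta v)^2\rangle=\eta_\omega+o_p(1).\tag{7}$$
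The last equality uses the law of large numbers and $\mathbb E(r_t-v_t)^2\to0$, which follows from Lemma 1(a,b).

**Step 2. Passing to a Gaussian vector.** Let $\sigma^2=\langle(1-\zeta hv)^2\rangle$. As $\langle h^2\rangle=\langle h\rangle$,
$$\sigma^2-\sigma_0^2=\zeta^2\{\langle h^2v^2\rangle-\langle h^2\rangle\langle v^2\rangle\}-2\zeta\{\langle hv\rangle-\langle h\rangle\langle v\rangle\}.\tag{8}$$
Given $f$ and the unordered values of $v$, their order is uniformly random. The brace containing $v^j$ then has mean zero and variance at most $\langle h^{2j}\rangle\langle v^{2j}\rangle/(T-1)\lesssim\lambda^2$. Hence $\sigma/\hat\sigma=1+o_p(1/\ell)$, by (5) and (7).

Apply Lemma 3 given $(f,v)$, with $a_t=(1-\zeta h_tv_t)/(\sigma\sqrt T)$. Here $\lambda_a\lesssim\lambda$, so the coupling error is $o_p(\ell^{-1/2})$. Also $\|\xi\|_\infty\lesssim\sqrt\ell$ and $0\le\hat d_i-1\lesssim\kappa+|\mu_i|/\sqrt T$. Thus (6) gives, uniformly in $i$ and $|x|\le2\sqrt\ell$,
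$$\hat d_i(T_i^s-x)=\xi_i-x+\{1+o_p(1)\}\mu_i+o_p(\ell^{-1/2}).\tag{9}$$

**Step 3. Counting rejections.** Fix $\epsilon>0$. By Markov's inequality, with probability tending to one at least half of the $i\in\mathcal H$ have $\xi_i\ge-\sqrt\ell/4$. Since $x_1\le1.5\sqrt\ell$ for large $N$, (9) shows that these funds have $T_i^s\ge x_1$. Thus $\hat k\ge|\mathcal H|/2$.

By (9) again, every rejected true null has $\xi_i\ge x_{\hat k}-o_p(\ell^{-1/2})$. The logarithmic derivative of $\bar\Phi$ at $x$ is $O(1+|x|)$. So, with probability tending to one,
$$\mathrm{FDP}\le S\{(1+\epsilon)\gamma\hat k/N\}/\hat k,\qquad S(z):=\#\{i:\alpha_i\le0,\ \bar\Phi(\xi_i)\le z\}.$$

For $z\le1$, the mean of $S(z)$ is $N_0z$. If $R_{ij}=0$, then $\xi_i$ and $\xi_j$ are independent. For any $i\ne j$ and $z=\bar\Phi(x)\le1/2$,
$$\mathbb P(\xi_i\ge x,\xi_j\ge x)\le\mathbb P(\xi_i+\xi_j\ge2x)\le e^{-x^2/(1+\varrho)}\le Cz^{1+\eta},$$
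because $1+\eta<2/(1+\varrho)$. The bound $Cz^{1+\eta}$ is trivial for $z>1/2$. Hence $\mathrm{Var}\,S(z)\le C(Nz)^{1+\eta}$ when $Nz\ge1$.

On the grid $z_j=(1+\epsilon)^j\gamma|\mathcal H|/(2N)$, Chebyshev's inequality gives
$$\sum_{j\ge0}\mathbb P\{S(z_j)>(N_0+\epsilon N)z_j\}\le C\epsilon^{-2}\sum_{j\ge0}(Nz_j)^{\eta-1}=O(|\mathcal H|^{\eta-1})\to0.$$
Since $S$ is monotone, $\mathrm{FDP}\le(1+\epsilon)^2\gamma(N_0/N+\epsilon)$ with probability tending to one. Both conclusions follow, as $\epsilon$ is arbitrary and $\mathrm{FDP}\le1$. $\square$

### 6.2 Proof of Theorem 2

Write $(W_t,\boldsymbol\eta_t)=u_t(G_t,X_t)$, with $u_t=\nu_t/\|g_t\|$ and $X_t=\Sigma_\eta^{1/2}V'_t$. The variables $v_t$, $G_t$ and $X_t$ are independent, and the proofs of Lemmas 1–3 cover this representation too. Since $d_i\asymp1$, passing between original and standardized units changes the bounds below only by constants. By (4) and Chebyshev's inequality, $\|(PW)_t\|\lesssim T^{-1/2}$.

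**Lemma 4.** *With probability tending to one, $\hat m=m$ and $\hat\Gamma=\Gamma J+B$, where $\|J\|+\|J^{-1}\|\lesssim1$ and row $i$ of $B$ is $O_p(\tau A_i)$.*

It follows that row $i$ of $\hat\Gamma$ is $O_p(A_i)$, and that row $i$ of
$$\Gamma':=(I-\hat\Gamma\hat\Gamma^\top/N)\Gamma=-(B-\hat\Gamma\hat\Gamma^\top B/N)J^{-1}$$
is $O_p(\tau A_i)$. Put $\chi_t=\hat\Gamma^\top X_t/N$. Then $\breve Z_t=\vartheta_t\alpha+(M\boldsymbol\eta)_t+E'_t$, where
$$E'_t=\Gamma'(MW)_t-\hat\Gamma\big[\vartheta_t\hat\Gamma^\top\alpha/N+\{M(u\chi)\}_t\big].$$

We have $\chi_t=J^\top\Gamma^\top X_t/N+B^\top X_t/N$. The Gaussian vector $\Gamma^\top X_t/N$ has covariance $O(1/N)$, and $\max_t|X_t|\lesssim1$. Hence $\|\chi_t\|\lesssim\tau$ and, by Lemma 1(b), $\|\chi\|_2\lesssim N^{-1/2}+\tau\kappa$. By (4), $\|\{P(u\chi)\}_t\|\lesssim\|\chi\|_2$. Also $\|\hat\Gamma^\top\alpha\|/N\le|\alpha|$.

Thus $|E'_{ti}|\lesssim\tau A_iu_tH_t$, and the $E'_t$ span at most $2m$ dimensions. Lemma 2 applies to $\breve Z$ with $E=E'-P\boldsymbol\eta$. It gives $\langle wMW\rangle=\langle bG\rangle-\langle wPW\rangle=O_p(\kappa)$. By (C9),
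$$\sqrt T|\langle wE'_{\cdot i}\rangle|\lesssim\sqrt T A_i(\tau\kappa+|\alpha|+N^{-1/2})=o(\ell^{-1/2})A_i.$$
Since $A_i\lesssim1+|\mu_i|/\sqrt T$, this term is absorbed by the remainders in (6). The rest of Section 6.1 is unchanged. $\square$

### 6.3 Proof of Lemma 1

By (I1), $\|X_{ti}\|_{L^n}\le Cn$, so every fixed $L^n$ norm of $\|X_t\|_\infty$ is $O(\ell)$. The variance formula for quadratic forms in independent variables gives
$$\mathrm{Var}(y^\top Q_t)\le C\|L^\top\mathrm{diag}(y)L\|_F^2=C\sum_{i,j}y_iy_jR_{ij}^2\le CN^{1-\delta}\|y\|^2.$$
This is the first claim in (b). In particular, $\mathbb E(|X_t|^2-1)^2\le CN^{-\delta}$.

**(a)** Apply (I1) with $k=2$ and $n=N^{1/3}$ to $\|V_t\|^2$ and $\|V'_t\|^2$, or to $\|g_t\|^2$ under (C5). Outside an event of probability $2e^{-N^{1/3}}$, we obtain $|u_t/v_t-1|\le CN^{-1/3}$. A union bound proves the first claim.

On the exceptional event, $\|(u_t-v_t)X_t\|_\infty$ is at most $v_t(\|LV_t\|_\infty+\|X_t\|_\infty)$, or $v_t(C\sqrt N+\|X_t\|_\infty)$ under (C5). Since $q>2$, Hölder's inequality bounds the full second moment by $C\ell^2N^{-2/3}\le C\kappa^2$.

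As $r_t=u_t|X_t|$, we have $\langle v^{-4}1\{|X|\le2\}\rangle\lesssim\langle r^{-4}\rangle\lesssim1$. Markov's inequality given $v$ shows that $\langle v^{-4}1\{|X|>2\}\rangle=o_p(1)\langle v^{-4}\rangle$. Hence $\|H\|_4\lesssim1$ and $H_t\lesssim T^{1/4}$. The other bounds follow from $u_t\lesssim v_t$ and independence.

**(b)** For any series $x$, $\mathrm{op}(x)^4\le T^{-2}\sum_{s,t}(x_s,x_t)^2$. For $x=X$ or $Q$, we have $\mathbb E|x_t|^4\le C$ and, for $s\ne t$,
$$\mathbb E(x_s,x_t)^2=N^{-2}\mathrm{tr}\{\mathrm{Cov}(x_t)^2\}\le CN^{-\delta}.$$
Since $H\ge1$ is independent of $x$, it follows that $\mathrm{op}(x)^4\le\mathrm{op}(Hx)^4\lesssim\|H\|_4^4(T^{-1}+N^{-\delta})\lesssim\kappa^4$.

**(c)** Apply (I1) with $n=\ell$ to the centred versions of $X_{ti}$, $X_{ti}^2$ and $X_{ti}^4$. Apply it also to $X_{ti}$ given $(f,v)$, with the coordinates of $f_tv_t$ and $\tilde f_t/v_t$ as weights. These weights have mean square $O_p(1)$. Their maximum is $O_p(\sqrt{T/\ell})$, because $v_t^2\le T\lambda$ and $1/v_t\lesssim T^{1/4}$. The weighted averages are therefore $O_p(\tau)$.

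Replacing $1/v$ by $1/u$ costs $O_p(\kappa)$. The last bound follows from (I2) and (a), since $(u_t-v_t)X_t$ is centred and independent of $f$.

**(d)** Drop the index $t$ and put $F=N^{-1}\sum_i\min(|X_i|,1)$. Since $|X|_\pi\ge F-(1-\bar\pi)$ and $\log T=o(N^\delta)$, it suffices to show that $\mathbb P(F<2c_*)\le Ce^{-cN^\delta}$.

By (C3), there is a constant $K$ for which each $j$ belongs to $\mathcal J=\{j:1/2\le|V'_j|\le K\}$ with probability at least $c$. Put $s_i^2=\sum_{j\in\mathcal J}L_{ij}^2\le1$. The squared column norms of $L$ sum to $N$, and each is at most $\|R\|\le CN^{1-\delta}$. By Hoeffding's inequality, $N^{-1}\sum_is_i^2\ge c$ outside an event of probability $e^{-cN^\delta}$.

Condition on all $|V'_j|$ and on the signs outside $\mathcal J$. Then $X_i$ is a constant plus a weighted sum of random signs with variance at least $s_i^2/4$. Symmetry and the Paley–Zygmund inequality give $\mathbb P(|X_i|\ge s_i/4)\ge3/32$. So the conditional mean of $F$ is at least $c$.

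Finally, $F$ is the difference of $N^{-1}\sum_i|X_i|$ and $N^{-1}\sum_i(|X_i|-1)_+$. Both are convex in the signs, with Lipschitz constant $K\|L\|/\sqrt N\le CN^{-\delta/2}$. The claim follows from (I4).

**(e)** Let $\phi(y)=\max(y,c_*^2)^{-1/2}$, which is bounded and Lipschitz. By (d), we may replace $1/|X_t|_\pi$ by $\phi(|X_t|_\pi^2)$.

Multiplying the $X_t$ by independent signs preserves their law and their norms. Given $X$, apply (I3) to the points $y_t=X_{ti}(|X_t|^2-|X_t|_\pi^2)$ and the uniformly Lipschitz maps
$$\phi_t(y)=X_{ti}\{\phi(|X_t|^2-y/X_{ti})-\phi(|X_t|^2)\},$$
with $\phi_t=0$ if $X_{ti}=0$. Since $y_t=N^{-1}\sum_j(1-\pi_j)X_{ti}X_{tj}^2$, we obtain
$$\Big\|\sup_{\pi\in\Pi(\epsilon)}\big|\langle X_{\cdot i}\{\phi(|X|_\pi^2)-\phi(|X|^2)\}\rangle\big|\Big\|_{L^\ell}\le C\epsilon\Big\|\max_j|\langle X_{\cdot i}X_{\cdot j}^2\rangle|\Big\|_{L^\ell}\le C\epsilon\tau.$$
The last step uses $\mathbb EX_{ti}X_{tj}^2=0$, (I1) with $k=3$, and $\ell^3/T\le\tau$. The maximum over $i$ costs a factor $e$.

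It remains to bound $\langle X\{\phi(|X|^2)-1\}\rangle$. Its summands are centred, and $\mathbb E\{\phi(|X_t|^2)-1\}^4\le CN^{-\delta}$. By (I2), its maximum norm is $O_p(\tau\ell N^{-\delta/4})=O_p(\tau\kappa)$. $\square$

### 6.4 Proof of Lemma 2

Write $\theta=\hat\theta$. By convexity, $\theta$ minimizes $\langle|Z-\theta|_\pi\rangle$. Put
$$\Delta_t=Z_t-\theta-u_tX_t,\qquad\tau_\theta=\tau+|\theta|_\pi,\qquad\rho_t=b_t^{-2}=|X_t+\Delta_t/u_t|_\pi^2.$$
The hypothesis gives $|Z_t-u_tX_t|\lesssim\tau u_tH_t$ and $|\Delta_t|_\pi\lesssim\tau_\theta u_tH_t$. The vectors $(\pi_i\Delta_{ti})_i$ span a space of bounded dimension. Expanding them in an orthonormal basis of that space gives
$$\|\rho-|X|_\pi^2\|_2\lesssim\tau_\theta\,\mathrm{op}(HX)+\tau_\theta^2\|H\|_4^2\lesssim\tau_\theta\kappa+\tau_\theta^2.\tag{10}$$

**Step 1. A crude bound on the location.** Let $\psi_t=1/(\hat r_t+|Z_t|_\pi)$. By minimality,
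$$0\ge\langle\hat r-|Z|_\pi\rangle=\langle\psi\rangle|\theta|_\pi^2-2(\langle\psi Z\rangle,\theta)_\pi.$$
Jensen's inequality gives $1/\langle\psi\rangle\le2\langle|Z|\rangle\lesssim1$. Hence
$$|\theta|_\pi\lesssim|\langle\psi Z\rangle|\lesssim|\langle\psi uX\rangle|+\tau\langle\psi uH\rangle.\tag{11}$$
By the triangle inequality, $\psi_t|\theta|_\pi\le1$. So $|\theta|_\pi^2\lesssim\mathrm{op}(X)\|u\|_2+\tau\lesssim\kappa$. Since $|X_t|_\pi^2-\bar\pi=(Q_t,\pi)$, (10) and Lemma 1(b) give
$$\|\rho-\bar\pi\|_2\lesssim\kappa.\tag{12}$$

**Step 2. The scales.** Take any $i$ with $\hat d_i\le2$, and write
$$e:=Z_{\cdot i}-\theta_i=uX_{\cdot i}+\tilde f^\top z+E_{\cdot i},\qquad\text{where }\tilde f_t^\top z=\alpha_i\vartheta_t-\theta_i.$$
By definition, $A_i\lesssim1+\|z\|$. By (3), $\|e\|_1\le\hat d_i\|\hat r\|_2\lesssim1$. Hence $\|z\|\lesssim\|\tilde f^\top z\|_1\lesssim1+\tau A_i$, and it follows that $\|z\|+A_i\lesssim1$.

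Lemma 1(c) now gives $\langle eX_{\cdot i}/u\rangle=1+O_p(\kappa)$. By Cauchy–Schwarz and (12),
$$1-O_p(\kappa)\le\langle w^2e^2\rangle\langle\rho X_{\cdot i}^2\rangle=\hat d_i^2\{\bar\pi+O_p(\kappa)\}.\tag{13}$$
Choosing $i$ with $\hat d_i=1$ proves that $1-\bar\pi\lesssim\kappa$.

**Step 3. The sharp bound on the location.** With probability tending to one we now have $\pi\in\Pi(c_*)$. Hence $|X_t|_\pi\ge c_*$ and $|Z_t|_\pi\ge c_*u_t/2$ for all $t$. The number $1/(\psi_tu_t)$ is thus at least $c_*/2$, and it equals $2|X_t|_\pi+O_p(\tau_\theta H_t)$. Therefore
$$\psi_tu_t\lesssim1,\qquad\big|\psi_tu_t-1/(2|X_t|_\pi)\big|\lesssim\tau_\theta H_t.$$
Insert these bounds in (11), and use Lemma 1(c,e) with $\epsilon=c_*$:
$$|\theta|_\pi\lesssim|\langle X/|X|_\pi\rangle|+\mathrm{op}(X)\tau_\theta+\tau\lesssim\tau+\kappa\tau_\theta.$$
Thus $\tau_\theta\lesssim\tau$, and $|\Delta_t|_\pi/u_t\lesssim\tau H_t=o_p(1)$. In particular, $\rho_t\ge c_*^2/4$ for all $t$.

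**Step 4. The weights.** The last bound gives $b_t\lesssim1$. Together with (12) and Step 2, it gives $\|b^j-1\|_2\lesssim\kappa$. By (10), $\|b-1/|X|_\pi\|_2\lesssim\tau\kappa$. Cauchy–Schwarz and Lemma 1(e), with $\epsilon$ a large multiple of $\kappa$, now yield $\|\langle(b-1)X\rangle\|_\infty\lesssim\tau\kappa$.

Finally, (3) and $1/\langle w\rangle\le\langle\hat r\rangle\lesssim1$ give $|\theta_i|\lesssim\tau+|\alpha_i|$. Hence
$$\hat d_i\le\langle b^2X_{\cdot i}^2\rangle^{1/2}+O_p(\tau+|\alpha_i|)\le1+O_p(\kappa+|\alpha_i|).\qquad\square$$

### 6.5 Proof of Lemma 3

We have $\sum_ta_tX_t=LS$, where the $S_j=\sum_ta_tV'_{tj}$ are i.i.d. and symmetric. Note that $\max_ta_t^2\le\lambda_a$ and $\sum_t|a_t|^3\le\lambda_a$.

We first estimate the tail of $S_1$ by the exponential tilting of Cramér (1938). The cumulant generating function of $V'_{tj}$ is even and has a bounded fourth derivative near zero. So, for $0\le x\le c\lambda_a^{-1/2}$,
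$$\log\mathbb Ee^{xS_1}=x^2/2+O(\lambda_a^2x^4).$$
Under the law tilted by $e^{xS_1}$ the summands remain independent. Their sum has mean $x+O(\lambda_a^2x^3)$ and variance $1+O(\lambda_a^2x^2)$, and their third absolute central moments total $O(\lambda_a)$. By the Berry–Esseen theorem, the tilted distribution function of $S_1-x$ is uniformly within $C\lambda_a(1+x)$ of $\Phi$.

Now integrate the function $e^{-xy}1\{y>0\}$. Its total variation is at most $2$, and its standard normal mean is $e^{x^2/2}\bar\Phi(x)\asymp1/(1+x)$. Undoing the tilt, and decreasing $c$ if necessary, gives
$$\mathbb P(S_1>x)=\bar\Phi(x)\exp[O\{\lambda_a(1+x)^2\}].\tag{14}$$

Write $S_j=F^{-1}\{\Phi(n_j)\}$, where $F$ is the distribution function of $S_1$ and the $n_j$ are independent standard normal variables. For $x\ge0$ we have $-(\log\bar\Phi)'(x)\asymp1+x$. A shift of $x$ by a large multiple of $\lambda_a(1+x)$ therefore outweighs the error in (14). Using symmetry for negative values, we get
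$$|S_j-n_j|\le C\lambda_a(1+|n_j|)\qquad\text{whenever }|n_j|\le c'\lambda_a^{-1/2}.$$
This restriction holds for all $j$ with probability at least $1-2/N$.

The variables $(S_j-n_j)1\{|n_j|\le c'\lambda_a^{-1/2}\}$ are independent, symmetric and sub-Gaussian with parameter $C\lambda_a$. The rows of $L$ are unit vectors. The sub-Gaussian tail bound and a union bound prove the claim with $\xi=L(n_1,\dots,n_N)^\top$. $\square$

### 6.6 Proof of Lemma 4

For $s<t$, define
$$(Z_{st},\,G_{st},\,X_{st},\,\vartheta_{st})=\frac{(Z_s-Z_t,\ v_sG_s-v_tG_t,\ v_sX_s-v_tX_t,\ \vartheta_s-\vartheta_t)}{(v_s^2+v_t^2)^{1/2}}.$$
Given $v$, the vectors $G_{st}\sim N(0,I_m)$ and $X_{st}\sim N(0,\Sigma_\eta)$ are independent. Gaussian tail bounds give $|u_t/v_t-1|\lesssim\sqrt{\ell/N}\le T^{-1/2}$ and $\|\Gamma G_t+X_t\|_\infty\lesssim\sqrt\ell$. Also $\|(P\varepsilon)_t\|_\infty\lesssim\tau$. Hence, entrywise,
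$$e_{st}:=Z_{st}-\Gamma G_{st}=X_{st}+\vartheta_{st}\alpha+O_p\{\tau(H_s+H_t)\}.\tag{15}$$

Put $k_{st}=|Z_{st}|^{-2}$ and $k^0_{st}=(|\Gamma G_{st}|^2+\bar d^2)^{-1}$, where $\bar d^2=\mathrm{tr}(\Sigma_\eta)/N\asymp1$. By Gaussian concentration given $(v,G)$, the norm $|\Gamma G_{st}+X_{st}|$ is uniformly within $O_p(\sqrt{\ell/N})$ of $(k^0_{st})^{-1/2}$. Thus
$$k_{st}\lesssim1,\qquad|k_{st}-k^0_{st}|\lesssim\tau(H_s+H_t).$$

Let $[x,y]$ be the average of $k_{st}x_{st}y_{st}^\top$ over pairs, so that $K_Z=[Z,Z]/N$. Put $\Omega=\mathbb E(k^0_{12}G_{12}G_{12}^\top)$. We claim that
$$\|[e,e]\|\lesssim N\tau^2,\quad[e_{\cdot i},e_{\cdot i}]\lesssim A_i^2,\quad[G,G]=\Omega+o_p(1),\quad\|[e_{\cdot i},G]\|\lesssim\tau A_i.\tag{16}$$
The first two bounds follow from (15), Lemma 1(a,c), and the bound $\|(X_{ti})\|\lesssim\sqrt N+\sqrt T$ for Gaussian matrices.

For the last two, replace $k$ by $k^0$. By Hölder's inequality this costs $O_p(\tau)$ and $O_p(\tau A_i)$, respectively. Both $k^0_{st}G_{st}$ and $k^0_{st}G_{st}G_{st}^\top$ are bounded, and disjoint pairs are independent given $(f,v)$. Chebyshev's inequality then gives the third bound. It also shows that the average of the centred terms $\alpha_i\vartheta_{st}k^0_{st}G_{st}$ is $O_p(A_iT^{-1/2})$. Given $(v,G)$, the average of $X_{st,i}k^0_{st}G_{st}$ is centred Gaussian with covariance $O(1/T)$, so it is $O_p(\tau)$ uniformly in $i$. The remainder in (15) contributes $O_p(\tau)$. This proves (16).

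By (16), $K_Z=\Gamma\Omega\Gamma^\top/N+o_p(1)$ in spectral norm, and $x^\top K_Zx\lesssim\tau^2$ for unit vectors $x$ orthogonal to the columns of $\Gamma$. By (C6), $\Omega\succeq cI$ and $\mathrm{tr}(\Gamma\Omega\Gamma^\top)/N\le1-c$. The matrix $K_Z$ has trace one and rank at most $T$. Therefore
$$1/\hat\lambda_m\lesssim1,\qquad\hat\lambda_{m+1}\lesssim\tau^2,\qquad\hat\lambda_{K_{\max}+1}\ge\frac{1-\sum_{k\le K_{\max}}\hat\lambda_k}{T}\ge\frac{c-o_p(1)}T.$$
The eigenvalue ratio at $m$ is thus at least of order $\tau^{-2}=T/\ell$, while every other ratio is $O_p(\ell)$. As $\ell^2=o(T)$, we get $\mathbb P(\hat m=m)\to1$.

As in He et al. (2022), we now use the eigenvector equation $\hat\Gamma=K_Z\hat\Gamma\hat\Lambda^{-1}$, where $\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_m)$. It reads $\hat\Gamma=\Gamma J+B$, with
$$J=N^{-1}[G,Z]\hat\Gamma\hat\Lambda^{-1},\qquad B=N^{-1}([e,G]\Gamma^\top+[e,e])\hat\Gamma\hat\Lambda^{-1}.$$
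By Cauchy–Schwarz and (16), $\|[e_{\cdot i},e]\|\lesssim A_i\tau\sqrt N$. So row $i$ of $B$ is $O_p(\tau A_i)$. Finally, $\hat\Gamma^\top\hat\Gamma=NI$ gives $J^\top(\Gamma^\top\Gamma/N)J=I+o_p(1)$, which bounds $J$ and $J^{-1}$. $\square$

### 6.7 Proof of Proposition 1

Steps 1 and 3 of Section 6.4 use only that $\pi\in\Pi(c_*)$ and that $\theta$ minimizes $\langle|Z-\theta|_\pi\rangle$. So, with probability tending to one, all $\hat r_t$ are positive for every such pair. The points $(\pi_i^{1/2}Z_{ti})_i$ are then not collinear, since otherwise one of them would be a spatial median. Their spatial median is therefore unique, and $w$ is a continuous function of $\pi$.

Define $\theta$ and $\hat d_i$ from $w$ by (3). Then $|\theta|\lesssim|\langle bX\rangle|+\tau\lesssim\kappa$, and (12) and (13) give
$$\min_i\hat d_i^2\ge1/\bar\pi-O_p(\kappa),\qquad N^{-1}\sum_i\hat d_i^2=\langle|X+\Delta/u|^2/\rho\rangle=1/\bar\pi+O_p(\kappa).$$
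By Jensen's inequality, the continuous map $\pi\mapsto(\min_j\hat d_j^2/\hat d_i^2)_i$ sends $\Pi(c_*)$ into itself. Brouwer's theorem gives a fixed point. At that point $\pi_i\hat d_i^2$ does not depend on $i$, and its average is $\langle w^2\hat r^2\rangle=1$. Hence $\pi_i=\hat d_i^{-2}$, and (1) holds. $\square$

### 6.8 Proof of Proposition 2

Let $T$ be even and $N=\lceil\exp(C_*T^{1-2/a})\rceil$, with $C_*$ chosen below. Let the single observed factor alternate between $0$ and $1$ from a uniformly random start, so that $h=f$ and $\omega=1/2$. Take $\varepsilon_t=v_tX_t$, where $X_t\sim N(0,I_N)$ is independent of $v_t^2\sim(a-2)/\chi_a^2$. For FSS-BH, add $v_tG_t\mathbf 1_N$ with an independent $G_t\sim N(0,1)$. Give $\lceil\log\log N\rceil$ funds $\mu_i=2\sqrt\ell$, and the others $\alpha_i=0$. The hypotheses of WFZW hold with $R=I$, since $1-2/a<1/5$.

The tail of $v_t$ is asymptotic to a multiple of $y^{-a}$. Hence $\mathbb Ev_t^q<\infty$ for $2<q<a$, and $\lambda\lesssim T^{2/a-1}\asymp1/\ell$. The proofs of Lemmas 1, 2 and 4, of (6)–(8) and of Proposition 1 use (M) only through a bounded moment of order $q>2$ and $\lambda\lesssim1/\ell$. They therefore apply here, with $u=v$. For either procedure, the statistic $T_i$ of a true null satisfies
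$$T_i=(\sigma/\hat\sigma)\xi_i+o_p(\ell^{-1/2}),$$
where the $\xi_i=\sqrt T\langle(1-\zeta hv)X_{\cdot i}\rangle/\sigma$ are i.i.d. standard normal.

In (8), the second brace is $O_p(T^{-1/2})$ and the first is $(2T)^{-1}\sum_t(2f_t-1)v_t^2$. Pair consecutive dates and apply the stable limit theorem. With (7), this shows that $\ell(\sigma^2/\hat\sigma^2-1)$ converges in law to $C_*S$. Here $S$ is a nondegenerate symmetric stable variable of index $a/2$, whose law does not depend on $C_*$.

Put $K=3\log(2/\gamma)$ and $k=\lceil\sqrt N\rceil$, so that $x_k\sim\sqrt\ell$. Suppose that $\ell(\sigma^2/\hat\sigma^2-1)>K$. Outside an event of vanishing probability, every true null with $\xi_i\ge x_k-K/(3\sqrt\ell)$ then has $T_i\ge x_k$. The number of these nulls is $\{1+o_p(1)\}e^{K/3}\gamma k=\{2+o_p(1)\}k$. Hence $\hat k\ge\sqrt N$ and $\mathrm{FDP}=1-o(1)$.

It follows that $\liminf\mathrm{FDR}\ge\mathbb P(S>K/C_*)$. This probability tends to $1/2$ as $C_*\to\infty$, so it exceeds $\gamma$ for large $C_*$. The scale $\log N\asymp T^{1-2/a}$ also appears, as an obstruction to Gaussian approximation caused by rare large radii, in arXiv:2612.39623. $\square$
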